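# Linearizing Arbitrary Constrained Horn Clauses over the Integers While Keeping Solutions Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transformation of constrained Horn clauses (CHCs) over linear integer arithmetic (*LA*) into linear clauses, that is, clauses with at most one atom in their body. An *LA-solution* is a model defined by quantifier-free combinations of linear equalities and inequalities. The linearization of De Angelis, Fioravanti, Pettorossi and Proietti preserves satisfiability and the existence of *LA*-solutions. However, it applies only when all nonlinear clauses are goals, and its output may be exponentially large. We present a polynomial-time linearization that applies to every finite set of CHCs over *LA*. It preserves satisfiability, and *LA*-solutions can be translated in polynomial time from its input to its output and back. A variant, which also runs in polynomial time, yields an *LA*-solvable set whenever the earlier linearization or a correct unfold/fold sequence does, and is strictly more powerful than the earlier linearization. The price is that refutations may become doubly exponentially longer. We prove that this price is paid by every linearization that uses the input constraints only as unnegated black boxes and keeps *LA*-solutions of polynomial size.

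**Keywords:** Program verification, Constrained Horn clauses, Program transformation, Linear arithmetic, Communication complexity.

## 1 Introduction

Constrained Horn clauses (CHCs) are a standard intermediate language for program verification. A specification is translated into a set of clauses whose satisfiability implies that the specification is valid. Many solvers prove satisfiability by finding an *LA-solution*, that is, a model in which each predicate is defined by a linear arithmetic constraint. A satisfiable set need not have such a solution. Thus, a transformation of clauses should be judged also by its effect on *LA*-solutions.

Sets of linear clauses are essentially transition systems, while nonlinear clauses arise from procedure calls, recursive specifications, and relational properties. De Angelis et al. (2015) introduced a transformation, called LIN, from nonlinear to linear clauses. Their main result (Theorems 4 and 5 of that paper) states that LIN terminates, preserves satisfiability, and maps *LA*-solvable sets to *LA*-solvable sets. They also show that LIN makes some unsolvable sets solvable.

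LIN requires all definite clauses to be linear already, and it may derive $2^k$ clauses from a goal with $k$ atoms. Later work shows that general unfold/fold transformations preserve solvability (De Angelis et al. 2018), but their output need not be linear. Arbitrary clauses can be linearized by bounding the tree dimension of derivations (Kafle et al. 2016), but this gives only an under-approximation. One may also keep the pending atoms on a stack, but then a solution must describe unboundedly many atoms at once.

In this paper we remove the restriction on the input and make all translations polynomial. Throughout, constraints and solutions are over the integers and contain neither quantifiers nor divisibility predicates.

First, we present a polynomial-time transformation ULIN that maps *every* finite set of CHCs to an equisatisfiable set of linear clauses. An *LA*-solution of either set can be turned in polynomial time into an *LA*-solution of the other (Theorem 2).

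Then, we give a polynomial-time variant whose output is *LA*-solvable whenever LIN, or any correct sequence of unfold/fold rules, leads to an *LA*-solvable set. This variant is strictly more powerful than LIN, even on the inputs that LIN accepts (Theorem 3).

Finally, we determine the cost of keeping solutions small. ULIN may lengthen refutations by a double exponential. It is *uniform*, in the sense that it copies the input constraints into a fixed pattern of clauses, without inspecting or negating them. We show that a doubly exponential growth occurs for every uniform linearization that keeps *LA*-solutions of polynomial size (Theorem 4).

Section 2 introduces a normal form for CHCs. Section 3 shows a limitation of LIN. Section 4 presents ULIN and its variant, and Section 5 presents the lower bound. Related work is discussed in Section 6, and the longer proofs are in the Appendix.

## 2 Translating Constrained Horn Clauses into a Normal Form

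### 2.1 Clauses, Solutions, and Refutations

A *constraint* is built by conjunction and disjunction from linear equalities and inequalities with integer coefficients. Variables range over $\mathbb Z$. With a linear increase in size we can eliminate negations and write every atomic constraint as $t>0$. We assume this form whenever we count inequalities.

A *clause* has the form $H\leftarrow c,A_1,\dots,A_n$, where $c$ is a constraint, the $A_i$ are atoms whose arguments are linear terms, and $H$ is such an atom or *false*. It is a *goal* if $H$ is *false*, and *definite* otherwise. It is *linear* if $n\le1$. All sets of clauses are finite. The *size* $|\cdot|$ of a formula or a set of clauses is its length, with integers written in binary.

A set $S$ of clauses is *satisfiable* if some relations over $\mathbb Z$ make all its clauses true. An *LA-solution* of $S$ maps each atom $p(X)$ to a constraint $\Sigma(p(X))$ in the variables $X$, so that the relations thus defined make all clauses true. If one exists, $S$ is *LA-solvable*.

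A *refutation* of $S$ is a sequence of ground atoms followed by *false*. Each element must be the head of a ground instance of a clause whose constraint is true and whose body atoms occur earlier in the sequence. The *length* of a refutation is the number of its elements. A set is unsatisfiable iff it has a refutation.

### 2.2 The Normal Form

Let $d,k\ge1$. Let $X_0,\dots,X_k$ be $d$-tuples of variables, and write $\bar X=(X_0,\dots,X_k)$. We write $X^j$ for the $j$-th component of a tuple $X$. Let $\mathbf t=(1,0,\dots,0)$ and $\mathbf f=(0,\dots,0)$. For a constraint $T(\bar X,W)$, the set $\mathit{NF}(T)$ consists of the clauses

$$p(\mathbf t)\leftarrow\qquad\quad p(X_0)\leftarrow T(\bar X,W),\,p(X_1),\dots,p(X_k)\qquad\quad \mathit{false}\leftarrow p(\mathbf f).$$

A *$T$-tuple* is a value of $\bar X$ that satisfies $\exists W.\,T$.

**Lemma 1.** *From a set $S$ of CHCs one can compute in polynomial time $d$, $k$, and $T$ such that $S$ and $\mathit{NF}(T)$ are equisatisfiable. Their shortest refutations differ in length by at most 2, and their LA-solutions can be translated into each other in polynomial time.*

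*Proof.* Let the predicates be $p_2,p_3,\dots$, and let $d-1$ be their largest arity. Pad all bodies to the same number $k\ge1$ of atoms with the formal atom *true*. Code $p_i(t)$ as $\ulcorner p_i(t)\urcorner=(i,t,0,\dots,0)$, *true* as $\mathbf t$, and *false* as $\mathbf f$. Let $T$ be the disjunction, over all clauses $A_0\leftarrow c,A_1,\dots,A_k$, of $c\wedge\bigwedge_i X_i=\ulcorner A_i\urcorner$.

Refutations correspond step by step, except for the uses of the first and third clause of $\mathit{NF}(T)$. A solution $\Sigma$ of $S$ gives the solution $X^1=1\vee\bigvee_i\,(X^1=i\wedge\Sigma(p_i(X^2,\dots)))$ of $\mathit{NF}(T)$. A solution $J(X)$ of $\mathit{NF}(T)$ gives the solution $\Sigma(A)=J(\ulcorner A\urcorner)$ of $S$. □

## 3 A Limitation of LIN

LIN unfolds a nonlinear goal once with respect to every atom of its body. It replaces each resulting conjunction of atoms by a new predicate defined by that conjunction, and then processes the new definitions in the same way. Thus, all atoms advance in lockstep.

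It is known that a lockstep alignment can be a bad choice (Shemer et al. 2019). We give an instance for LIN, using a lemma that will also be needed later.

**Lemma 2.** *Let $D(Q,L)$ be a constraint with $s$ inequalities. Then $D(2^j-1,j)$ and $D(2^j,j)$ have different truth values for at most $2s$ integers $j\ge2$.*

*Proof.* For each such $j$, some inequality of $D$ changes its truth value. Its boundary is then a line $Q=\alpha(L)$ with $2^j-1\le\alpha(j)\le2^j$.

Suppose that one line does this for $2\le j_1<j<j_2$. By convexity, the chord of the function $2^x$ between $j_1$ and $j_2$ has, at $j$, a value at least $(2^{j-1}+2^{j+1})/2\ge2^j+2$. Hence $\alpha(j)\ge2^j+1$, a contradiction. □

By an *unfold/fold sequence* we mean a finite sequence of applications of the definition, unfolding, folding, and constraint replacement rules of De Angelis et al. (2018), in which every definition is unfolded. Such sequences preserve satisfiability (Theorem 2 of that paper).

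**Example 1 (Two Speeds).** Let $S_0$ consist of the following clauses, which compare two computations of powers of 2:

$$\begin{aligned}
&u(N,X)\leftarrow N=0,\ X=1\\
&u(N,X)\leftarrow N'\ge0,\ N=N'+1,\ X=2X',\ u(N',X')\\
&v(M,Y)\leftarrow M=0,\ Y=1\\
&v(M,Y)\leftarrow M'\ge0,\ M=M'+2,\ Y=4Y',\ v(M',Y')\\
&\mathit{false}\leftarrow N=M,\ X>Y,\ u(N,X),\ v(M,Y)
\end{aligned}$$

**Theorem 1.** *The output of LIN on $S_0$ is not LA-solvable, while some unfold/fold sequence transforms $S_0$ into an LA-solvable set.*

*Proof.* LIN introduces $\mathit{new}_1$ for the conjunction $u(N,X),v(M,Y)$, and $\mathit{new}_2$ for $u(N,X)$. Every model of its output contains $\mathit{new}_2(n,2^n)$ for all $n\ge0$. Up to a rewriting of constraints, the output includes the clauses

$$\begin{aligned}
&\mathit{new}_1(N+1,2X,0,1)\leftarrow N\ge0,\ \mathit{new}_2(N,X)\\
&\mathit{new}_1(N+1,2X,M+2,4Y)\leftarrow N\ge0,\ M\ge0,\ \mathit{new}_1(N,X,M,Y)\\
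&\mathit{false}\leftarrow N\ge0,\ M\ge0,\ N+1=M+2,\ 2X>4Y,\ \mathit{new}_1(N,X,M,Y).
\end{aligned}$$

From $\mathit{new}_2(n,x)$ they derive $\mathit{new}_1(2n+1,2^{n+1}x,2n,4^n)$, and hence *false* if $x>2^n$. So no model contains $\mathit{new}_2(n,2^n+1)$. Lemma 2, applied to $\Sigma(\mathit{new}_2(L,Q+1))$, excludes any *LA*-solution $\Sigma$.

Now define $r(N,X,M,Y)\leftarrow N=M,u(N,X),v(M,Y)$. Unfold $u$ twice and $v$ once, delete the clauses with unsatisfiable constraints, and fold. Up to a rewriting of constraints, we get the clauses

$$r(0,1,0,1)\leftarrow\qquad\quad r(N+2,4X,M+2,4Y)\leftarrow N\ge0,\ N=M,\ r(N,X,M,Y).$$

The goal is folded into $\mathit{false}\leftarrow X>Y,\,r(N,X,M,Y)$. Interpreting $r$ by $X=Y$, and $u$ and $v$ by *true*, gives an *LA*-solution. □

## 4 Linearizing Arbitrary Sets of Clauses

The linear clauses that we construct never store a derivation. They keep a counter, whose value is read as the code of a candidate solution. The counter may be incremented only after a $T$-tuple that violates the current candidate has been exhibited.

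If the input has an *LA*-solution, the counter cannot pass the code of that solution. This fact is one inequality, with a constant of polynomially many bits.

### 4.1 Coding Constraints as Integers

Let $\beta=d+5$. We read the digits $e\in\{0,\dots,\beta-1\}$ as instructions. They act on an accumulator $A$ and on an integer $F$, used as a stack of bits, in the presence of an input $X\in\mathbb Z^d$. Below, $[c]$ is 1 if $c$ holds and 0 otherwise.

| digit $e$ | effect |
|---|---|
| $0$ | $A:=-2A$ |
| $1$ | $A:=A+1$ |
| $1+j$, for $1\le j\le d$ | $A:=A+X^j$ |
| $d+2$ (*push*) | $F:=2F+[A>0]$, then $A:=0$ |
| $d+3$ (*and*) | if $F=4G+2u+v$ with $u,v\in\{0,1\}$, then $F:=2G+\min(u,v)$ |
| $d+4$ (*or*) | the same, with $\max$ in place of $\min$ |

Each instruction is a total function on $(A,F)$. It is expressed by a constraint $\mathit{step}_e(X,A,F,A',F')$, possibly with a local variable $G$.

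We *run* an integer $q\ge0$ by executing its base-$\beta$ digits, least significant first, starting from $A=F=0$. Let $\Phi_q$ be the set of inputs $X$ for which the final value of $F$ is odd. Let $\mathit{Run}_q(X,R,A,F)$ hold iff, for some $t$ not exceeding the number of digits of $q$, we have $R=\lfloor q/\beta^t\rfloor$ and $(A,F)$ is the state after $t$ instructions on input $X$.

Let $\kappa=2^{9d}$ and $\mathit{Box}_b=\{-2^b,\dots,2^b\}^d$, for $b\ge0$.

**Lemma 3.**

(a) *From $q$ one can compute in polynomial time a constraint that defines $\Phi_q$.*

(b) *From a constraint $J(X)$ one can compute in polynomial time an integer $q$ such that $J$ defines $\Phi_q$, together with a constraint that defines $\mathit{Run}_q$.*

(c) *For every $Y\subseteq\mathit{Box}_b$ there is $q<2^{\kappa^{b+1}}$ with $\Phi_q=Y$. This $q$ and a constraint that defines $\mathit{Run}_q$ can be computed from $Y$ in time polynomial in $\kappa^{b+1}$.*

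We now say when a candidate is violated. Define

$$P^q_0(X)\ \equiv\ X=\mathbf f\vee X\notin\Phi_q,\qquad\quad P^q_i(X)\ \equiv\ X=\mathbf t\vee X\in\Phi_q\quad(1\le i\le k).$$

A $T$-tuple $\bar X$ *rejects* $q$ if $P_i^q(X_i)$ holds for all $i=0,\dots,k$. We say that $q$ is rejected *in* $\mathit{Box}_b$ if some such tuple has all its $X_i$ in $\mathit{Box}_b$. Let $J_q=(\Phi_q\setminus\{\mathbf f\})\cup\{\mathbf t\}$. Two facts follow directly from these definitions.

- **(F1)** If a $T$-tuple does not reject $q$ and $X_1,\dots,X_k\in J_q$, then $X_0\in J_q$.
- **(F2)** If $M\subseteq\mathbb Z^d$ is a model of $\mathit{NF}(T)$ and $\Phi_q\cap\mathit{Box}_b=M\cap\mathit{Box}_b$, then $q$ is not rejected in $\mathit{Box}_b$.

### 4.2 ULIN: Uniform Linearization

Given $S$, the transformation ULIN computes $T$ as in Lemma 1 and returns the clauses of Figure 1. There, $\mathit{pass}_0(X,F)$ is $X=\mathbf f\vee F=2G$, and for $i\ge1$, $\mathit{pass}_i(X,F)$ is $X=\mathbf t\vee F=2G+1$.

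$$\begin{array}{rl}
1.&\mathit{cand}(1,\kappa,0)\leftarrow\\
2.&\mathit{cand}(2B,\kappa L,0)\leftarrow\mathit{cand}(B,L,0)\\[1mm]
3.&\mathit{ev}_0(B,L,Q,\bar X,Q,0,0)\leftarrow T(\bar X,W),\ -B\le\bar X\le B,\ \mathit{cand}(B,L,Q)\\
4.&\mathit{ev}_i(B,L,Q,\bar X,R',A',F')\leftarrow R>0,\ R=\beta R'+e,\\
&\qquad\qquad\mathit{step}_e(X_i,A,F,A',F'),\ \mathit{ev}_i(B,L,Q,\bar X,R,A,F)\\
5.&\mathit{ev}_{i+1}(B,L,Q,\bar X,Q,0,0)\leftarrow\mathit{pass}_i(X_i,F),\ \mathit{ev}_i(B,L,Q,\bar X,0,A,F)\\
6.&\mathit{cand}(B,L,Q+1)\leftarrow\mathit{pass}_k(X_k,F),\ \mathit{ev}_k(B,L,Q,\bar X,0,A,F)\\[1mm]
7.&\mathit{down}(Q,L)\leftarrow\mathit{cand}(B,L,Q)\\
8.&\mathit{down}(Q',L-1)\leftarrow L\ge1,\ 0\le Q-2Q'\le1,\ \mathit{down}(Q,L)\\
9.&\mathit{false}\leftarrow Q\ge1,\ \mathit{down}(Q,0)\\[1mm]
10.&\mathit{pow}(Q,0,0)\leftarrow\mathit{cand}(B,L,Q)\\
11.&\mathit{pow}(Q,2P+1,L+1)\leftarrow2P+1\le Q,\ \mathit{pow}(Q,P,L)\\
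12.&\mathit{down}(P,L)\leftarrow\mathit{pow}(Q,P,L)
\end{array}$$

**Figure 1.** The set $\mathrm{ULIN}(S)$. Clause 4 is present for all $0\le i\le k$ and $0\le e<\beta$, and clause 5 for all $0\le i<k$.

Clauses 1–2 choose a box. Clauses 3–6 increment the counter $Q$ whenever its value is rejected in that box. Clauses 7–9 derive *false* once the counter has passed a code of every subset of the box. Clauses 10–12 have no effect on satisfiability. They force every *LA*-solution to bound the counter, and this will allow us to recover a solution of $S$.

**Theorem 2 (Correctness of ULIN and Translation of Solutions).** *Let $S$ be any set of CHCs. Then:*

1. *$\mathrm{ULIN}(S)$ is a set of linear clauses, computable in time polynomial in $|S|$.*
2. *$S$ is satisfiable iff $\mathrm{ULIN}(S)$ is satisfiable.*
3. *From $S$ and an LA-solution of $S$, one can compute in polynomial time an LA-solution of $\mathrm{ULIN}(S)$.*
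4. *From $S$ and an LA-solution of $\mathrm{ULIN}(S)$, one can compute in polynomial time an LA-solution of $S$.*
5. *If $S$ has a refutation of length $n$, then $\mathrm{ULIN}(S)$ has one of length at most $2^{2^{\mathrm{poly}(n+|S|)}}$.*

In particular, $S$ is *LA*-solvable iff $\mathrm{ULIN}(S)$ is, and the sizes of their smallest solutions are polynomially related, up to a polynomial in $|S|$.

### 4.3 Increasing the Power of ULIN

By Point 4, ULIN never makes an unsolvable set solvable, whereas LIN sometimes does. This ability can be added by replacing clauses 1–2, so that the growth of the box stops when a suitable machine halts.

**Theorem 3 (Dominance).** *Let $\mathcal C$ be a recursively enumerable class of satisfiable sets of CHCs. There is a transformation $\mathrm{ULIN}_{\mathcal C}$ that satisfies Points 1–3 of Theorem 2, and such that $\mathrm{ULIN}_{\mathcal C}(S)$ is LA-solvable iff $S$ is LA-solvable or $S\in\mathcal C$.*

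Let $\mathcal C$ consist of the sets that LIN, or some unfold/fold sequence, transforms into a set with a model definable in Presburger arithmetic. These sets are satisfiable. The class is recursively enumerable, because Presburger arithmetic is decidable.

For this $\mathcal C$, the output of $\mathrm{ULIN}_{\mathcal C}$ is *LA*-solvable whenever that of LIN, or of any unfold/fold strategy, is. By Theorem 1, it is also *LA*-solvable on Example 1, where the output of LIN is not. Thus $\mathrm{ULIN}_{\mathcal C}$ accepts all inputs, runs in polynomial time, and is strictly more powerful than LIN. We claim no bound on the size of the additional solutions obtained in this way.

## 5 A Limitation of Uniform Linearizations

One may hope to improve Point 5 of Theorem 2 by simulating derivations step by step. We show that, for linearizations that treat constraints as black boxes, this is incompatible with Point 3.

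**Definition 1 (Scheme).** A *scheme* for $(d,k)$ is a finite set $\mathcal L$ of linear clauses whose bodies may contain, as further conjuncts, any number of *calls* $T(t_0,\dots,t_k)$. Here the $t_i$ are $d$-tuples of linear terms. Given a constraint $T(\bar X,W)$, the set $\mathcal L[T]$ is obtained by replacing each call by the corresponding instance of $T$, with fresh variables for $W$.

A *uniform linearization* provides a scheme for each pair $(d,k)$. The clauses of Figure 1 are an example, and by Theorem 2 they satisfy the two hypotheses below.

**Theorem 4 (Cost of Small Solutions).** *There is a $k$ with the following property. Let $\mathcal L$ be a scheme for $(2,k)$, and let $c\ge1$ be an integer such that, for every $T$:*

(i) *if $\mathit{NF}(T)$ is unsatisfiable, then so is $\mathcal L[T]$;*

(ii) *if $\mathit{NF}(T)$ has an LA-solution of size $m$, then $\mathcal L[T]$ has one of size at most $(|T|+m)^c$.*

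*Then there is $\varepsilon>0$ such that the following holds for infinitely many $n$. For some $T$ with $|T|\le n$, the set $\mathit{NF}(T)$ has a refutation of length at most $n$, while every refutation of $\mathcal L[T]$ has length greater than $2^{2^{n^\varepsilon}}$.*

Hence, among uniform linearizations with solutions of polynomial size, Point 5 is optimal up to the polynomial in the top exponent.

The proof uses a game between two players. Alice holds a refutation of one instance of $\mathcal L$, and Bob holds a solution of another. They look for a step at which her refutation leaves his solution. A binary search would cost Alice too many bits. Instead, we use the geometry of Bob's inequalities to find such a step with very few bits from Alice, and this contradicts a lower bound for set disjointness.

## 6 Conclusions and Related Work

We have shown that every set of CHCs over linear integer arithmetic can be linearized in polynomial time, with polynomial-time translations of *LA*-solutions in both directions. We have also shown that the resulting growth of refutations is unavoidable for uniform linearizations with small solutions. These results concern the existence and size of solutions. We have not implemented ULIN, and we do not claim that it helps existing solvers.

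The closest work is that of De Angelis et al. (2015; 2018). Linearization of Datalog programs was studied by Afrati et al. (2003), and the dimension-bounded linearization of CHCs by Kafle et al. (2016). Gallagher et al. (2026) represent pending atoms by terms in order to turn big-step derivations into small-step ones. Itzhaky et al. (2024) encode the search for an alignment and an invariant as nonlinear CHCs. Over *LA*, Theorem 2 turns their encoding into a linear one.

If the size of solutions is ignored, preserving solvability is easy. Linear clauses can simulate a machine that searches in parallel for a solution and for a refutation. However, the evident solution of those clauses lists the whole search. Obtaining an *LA*-solution from the halting of a machine, as we do in Theorem 3, is the device of Shoham (2018); see also Monniaux (2017). Lemma 2 is a quantitative relative of the convexity arguments of Shoham and of De Angelis et al. (2015). Running through all candidate models with a single large integer is analogous to the constant-space cutting planes refutations of Galesi et al. (2015).

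The use of pebbling against the removal of recursion goes back to Paterson and Hewitt (1970), and our hard instances resemble the generation problems of Raz and McKenzie (1999). The passage from refutations to protocols follows Impagliazzo et al. (1994) and Huynh and Nordström (2012). The last step of our lower bound adapts the random self-reduction of Göös and Pitassi (2014) to asymmetric communication. Our tree of polyhedra is a hierarchical cutting in the style of Chazelle (1993).

Theorem 4 does not cover transformations that inspect or negate the input constraints. Nor does it cover solutions that contain quantifiers or divisibility predicates. We leave open the optimal length of refutations in those settings.

## Appendix

All logarithms are to base 2.

### Proof of Lemma 3

(a) Run $q$ symbolically. After $t$ instructions, $A$ is an affine form $\alpha_t(X)$ whose coefficients have absolute value at most $2^t$. Moreover,

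$$F=\sum_{j<h_t}2^j\,[\varphi_{t,j}(X)]$$

for a stack of $h_t$ constraints with top entry $\varphi_{t,0}$. Indeed, *push* puts the inequality $\alpha_t>0$ on top. The instructions *and* and *or* replace the two top entries by their conjunction or disjunction, where a missing entry counts as *false*.

No entry is ever duplicated, so the stack has polynomial size. Its final top entry defines $\Phi_q$.

(b) View $J$ as a binary tree with $w$ leaves of the form $t>0$. Every integer has an expansion in base $-2$ with digits 0 and 1. Hence Horner's rule loads $t$ into $A$ with polynomially many instructions, after which we *push*.

At an inner node we evaluate first the subtree with more leaves, then the other subtree, and then the connective, in the spirit of Sethi and Ullman (1970). By induction, the stack never has more than $1+\log w$ entries. The last instruction is a nonzero digit, so the instructions are the digits of an integer $q$, and $J$ defines $\Phi_q$.

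The relation $\mathit{Run}_q$ is the disjunction, over all $t$ and all $0\le f<2^{h_t}$, of

$$R=\lfloor q/\beta^t\rfloor\ \wedge\ A=\alpha_t(X)\ \wedge\ F=f\ \wedge\ \bigwedge_{j<h_t}\pm\varphi_{t,j}(X),$$

where $\varphi_{t,j}$ is negated iff bit $j$ of $f$ is 0. Since $2^{h_t}\le2w$, this constraint has polynomial size.

(c) If $Y$ is empty, take $q=0$. Otherwise $Y$ has at most $2^{(b+2)d}$ points. Each is described by $2d$ inequalities $\pm X^j+a>0$ with $|a|\le2^b+1$. Apply (b) to the disjunction of these descriptions.

Each coefficient has at most $b+3$ digits in base $-2$. So each inequality accounts for at most $3(b+3)+2$ instructions, including one *push* and one connective. Since $\log\beta\le3d$, the number of bits of $q$ is at most

$$3d\cdot2d\cdot(3b+11)\cdot2^{(b+2)d}\ \le\ 66d^2\,2^b\,2^{(b+2)d}\ \le\ 2^{9d(b+1)}=\kappa^{b+1}.\qquad\square$$

### Proof of Theorem 2

Point 1 is clear from Figure 1. For the other points, by Lemma 1 we may assume that $S=\mathit{NF}(T)$. We use three properties of the clauses.

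- **(O1)** Clauses 1–2 derive exactly the atoms $\mathit{cand}(2^b,\kappa^{b+1},0)$, for $b\ge0$.
- **(O2)** For $q\ge0$, clauses 3–6 derive $\mathit{cand}(2^b,L,q+1)$ from $\mathit{cand}(2^b,L,q)$ iff $q$ is rejected in $\mathit{Box}_b$. Indeed, clause 4 runs $q$ on $X_i$, and at the end of that run $\mathit{pass}_i$ is satisfiable iff $P_i^q(X_i)$ holds.
- **(O3)** For $L\ge0$, clauses 8–9 derive *false* from $\mathit{down}(Q,L)$ iff $Q\ge2^L$.

*Point 2.* Suppose that $S$ has a model $M$. For each $b$, Lemma 3(c) gives $q<2^{\kappa^{b+1}}$ with $\Phi_q=M\cap\mathit{Box}_b$. By (F2), this $q$ is not rejected in $\mathit{Box}_b$. By (O1) and (O2), every derivable atom $\mathit{cand}(B,L,Q)$ has $Q<2^L$. Every derivable atom $\mathit{pow}(Q,P,L)$ has $P=2^L-1$. By (O3), *false* is not derivable.

Conversely, suppose that $S$ has a refutation, and let $\mathit{Box}_b$ contain the arguments of all its atoms. Then every $q\ge0$ is rejected in $\mathit{Box}_b$. Otherwise, by (F1) and induction along the refutation, we would get $\mathbf f\in J_q$, which is false. Hence $\mathit{cand}(2^b,L,2^L)$ is derivable for $L=\kappa^{b+1}$, and so is *false*.

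*Point 5.* The refutation just constructed has length $O(b+kL2^L)$. It remains to bound $b$.

Take a refutation of $S$ of length $n$, and fix which atoms each step uses. For each use of $T$, fix also a conjunction of its inequalities that is true at that step and implies $T$. We obtain a feasible system of integer linear inequalities of size polynomial in $n+|S|$, every solution of which gives a refutation. Such a system has a solution of polynomial bit length (Papadimitriou 1981). So we may take $b$ polynomial in $n+|S|$.

*Point 3.* Let $J$ be an *LA*-solution of $S$. By Lemma 3(b), compute $q^*$ such that $J$ defines $\Phi_{q^*}$. Let $m\ge1$ be least such that $q^*<2^m$, and let $b^*\ge0$ be least such that $\kappa^{b^*+1}\ge m$.

For $b<b^*$, use Lemma 3(c) to compute $q_b<2^{\kappa^{b+1}}$ with $\Phi_{q_b}=J\cap\mathit{Box}_b$. This takes polynomial time, because $\kappa^{b+1}<m$. Put $q_{b^*}=q^*$. By (F2), $q_b$ is not rejected in $\mathit{Box}_b$ for $b<b^*$, and $q_{b^*}$ is not rejected at all.

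Let $\gamma_b$ be $B=2^b\wedge L=\kappa^{b+1}$ for $b<b^*$, and let $\gamma_{b^*}$ be $L\ge m$. With the arguments named as in the bodies of the clauses of Figure 1, define

$$\begin{aligned}
\Sigma(\mathit{cand})&=\bigvee_{b\le b^*}\big(\gamma_b\wedge Q\le q_b\big),\\
\Sigma(\mathit{ev}_i)&=\bigvee_{b\le b^*}\Big(\gamma_b\wedge\Big(Q<q_b\ \vee\ \Big(Q=q_b\wedge\mathit{Run}_{q_b}(X_i,R,A,F)\wedge\bigvee_{j=i}^k\neg P_j^{q_b}(X_j)\Big)\Big)\Big),\\
\Sigma(\mathit{down})&=\bigvee_{j=0}^m\big(L\ge j\wedge Q<2^j\big),\\
\Sigma(\mathit{pow})&=Q<2^m\wedge\bigvee_{j=0}^m\big(L=j\wedge P=2^j-1\big).
\end{aligned}$$

By Lemma 3, these constraints are computable in polynomial time. We check each clause.

- *Clauses 1–2.* The pair $(1,\kappa)$ satisfies $\gamma_0$. If $(B,L)$ satisfies $\gamma_b$, then $(2B,\kappa L)$ satisfies $\gamma_{\min(b+1,b^*)}$. Moreover, $0\le q_b$ for all $b$.
- *Clauses 3–6.* These leave $B$ and $L$ unchanged, so fix $b$. The case $Q<q_b$ is immediate, so let $Q=q_b$.
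  - In clause 3, the tuple $\bar X$ does not reject $q_b$, and so some $P_j^{q_b}(X_j)$ fails.
  - Clause 4 executes the next instruction, and so it preserves $\mathit{Run}_{q_b}$.
  - In clauses 5–6, $R=0$ means that the run has ended, so $\mathit{pass}_i$ implies $P_i^{q_b}(X_i)$. Hence $P_j^{q_b}(X_j)$ fails for some $j>i$. This gives the head of clause 5, and shows that the body of clause 6 cannot hold with $Q=q_b$.
- *Clause 7.* Take $j=\kappa^{b+1}$ if $b<b^*$, and $j=m$ if $b=b^*$.
- *Clauses 8–9.* In clause 8, the disjunct $j$ in the body implies the disjunct $\max(j-1,0)$ in the head. In clause 9, $L=0$ forces $j=0$, and hence $Q<1$.
- *Clauses 10–12.* Every $q_b$ is less than $2^m$. In clause 11, the inequalities $2^{j+1}-1\le Q<2^m$ give $j+1\le m$. In clause 12, the disjunct $j$ implies the disjunct $j$.

*Point 4.* Let $\Sigma$ be an *LA*-solution of $\mathrm{ULIN}(S)$, and let $\Sigma(\mathit{down})$ have $s$ inequalities. Put $\hat q=2^{2s+2}$.

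We claim that $\Sigma(\mathit{cand}(B,L,\hat q))$ is false for all $B$ and $L$. Otherwise, by clauses 10–12, $\Sigma(\mathit{down}(2^j-1,j))$ is true for $j=2,\dots,2s+2$. By (O3), $\Sigma(\mathit{down}(2^j,j))$ is false for the same $2s+1$ values of $j$. This contradicts Lemma 2.

For fixed $q$, the truth value of $\Sigma(\mathit{cand}(2^b,\kappa^{b+1},q))$ is constant for all large $b$. Call it $C(q)$. Indeed, since $\kappa>2$, an inequality $a_1L+a_2B+a_3q+a_4>0$ holds for all large $b$ if the first nonzero number among $a_1$, $a_2$, and $a_3q+a_4$ is positive, and otherwise it fails for all large $b$. This also shows that $C(q)$ is computable in polynomial time.

By (O1), $C(0)$ is true. By the claim, $C(\hat q)$ is false. A binary search with $2s+2$ steps finds $q$ such that $C(q)$ is true and $C(q+1)$ is false.

A tuple that rejects $q$ would lie in all large boxes, and by (O2) it would make $C(q+1)$ true. So no tuple rejects $q$. By (F1), $J_q$ is a model of $S$, and by Lemma 3(a) we can compute a constraint that defines it. □

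### Proof of Theorem 3

Fix a deterministic counter machine that halts on the numerical code of $S$ iff $S\in\mathcal C$. Let $y_S$ be its initial configuration on that input. Let the constraint $\mathit{next}(Y,Y')$ describe one step, where halting configurations have no successor. We obtain $\mathrm{ULIN}_{\mathcal C}(S)$ by replacing clauses 1–2 by

$$\begin{aligned}
&\mathit{gen}(1,\kappa,y_S)\leftarrow\\
&\mathit{gen}(2B,\kappa L,Y')\leftarrow\mathit{next}(Y,Y'),\ \mathit{gen}(B,L,Y)\\
&\mathit{cand}(B,L,0)\leftarrow\mathit{gen}(B,L,Y).
\end{aligned}$$

Point 1 is clear. Point 3 holds with the additional interpretation $\Sigma(\mathit{gen})=\bigvee_b\gamma_b$.

Suppose that $S\notin\mathcal C$. Then the machine never halts, so the new clauses satisfy (O1). Hence the proofs of Points 2 and 4 apply unchanged, and the output is *LA*-solvable iff $S$ is.

Suppose that $S\in\mathcal C$. Then $S$ is satisfiable. As in the proof of Point 2, *false* is not derivable, and every derivable atom $\mathit{cand}(B,L,Q)$ has $0\le Q<2^L$. Since the machine halts, only finitely many pairs $(B,L)$ occur.

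For each of these atoms, $\bar X$ ranges over a finite set, and clauses 4, 8, and 11 perform terminating deterministic computations. So the least model of the definite clauses is finite. It is therefore defined by constraints, and it is an *LA*-solution. □

### Proof of Theorem 4

We use three published results.

Let $\Gamma$ be a directed acyclic graph with vertex set $V$ and a unique sink. Its *pebbling conditions* on an assignment $z\in\{0,1\}^V$ are the following. The sink has value 0, and for each vertex $v$, if all predecessors of $v$ have value 1, then so does $v$. Every $z$ violates at least one condition. For $U\subseteq V$, let $z^U$ be $z$ with the bits in $U$ flipped.

**(A) Critical block sensitivity** (Göös and Pitassi 2014, Theorem 4). There are a constant $k$ and such graphs, with in-degree at most $k$ and arbitrarily large $N=|V|$, that have the following property. Let $f$ map each assignment to a condition that it violates. Then there are an assignment $z$ that violates exactly one condition, and $\Omega(\sqrt N)$ pairwise disjoint sets $V_i\subseteq V$, such that $f(z^{V_i})\ne f(z)$ for all $i$.

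**(B) Lopsided disjointness** (Pătraşcu 2011, Theorems 4 and 13, for a small fixed $\delta$). There is $\delta>0$ such that the following holds for all large $h$ and $M$. Alice holds an $h$-element subset of $\{1,\dots,hM\}$, and Bob holds an arbitrary subset. In every public-coin protocol that decides whether the sets are disjoint with error below $10^{-4}$, either Alice sends at least $\delta h\log M$ bits, or Bob sends at least $hM^{1/2}$ bits.

**(C) Cuttings** (Chazelle and Friedman 1990; Chazelle 1993). Fix $D$. For every finite set $H$ of hyperplanes in $\mathbb R^D$ and every $r\ge1$, the space is covered by $O(r^D)$ closed $D$-dimensional polyhedra with the following properties. Each is an intersection of $O(1)$ halfspaces, and the interior of each meets at most $|H|/r$ members of $H$. (This is usually stated for $r\le|H|$. For larger $r$, take $r=|H|$ and split each polyhedron along the one remaining hyperplane.)

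Take $k$ from (A), and let $\mathcal L$ and $c$ be as in the theorem. Let $D$ be one more than the largest arity in $\mathcal L$. As in Lemma 1, we code ground atoms, *true*, and *false* as points of $\mathbb Z^D$. For a large graph $\Gamma$ from (A), put

$$g=30cD,\qquad h=\lceil N^{1/3}\rceil,\qquad\lambda=\lfloor h^{1/(g+3)}\rfloor,\qquad K=2^\lambda.$$

Thus $N=\lambda^{O(1)}$. Here and below, the hidden constants depend only on $\mathcal L$, $c$, and $k$.

*Step 1: The instances.* Let $V=\{2,\dots,N+1\}$ and $[K]=\{1,\dots,K\}$. For $x\in[K]^V$, let $T_x$ be the disjunction of equalities that defines the following $N+1$ tuples, one for each pebbling condition.

- For a vertex $v$, the tuple has $X_0=(v,x_v)$, followed by the pairs $(u,x_u)$ for the predecessors $u$ of $v$.
- For the condition on the sink $o$, the tuple has $X_0=\mathbf f$ and $X_1=(o,x_o)$.

All remaining positions contain $\mathbf t$. Then $|T_x|=\lambda^{O(1)}$, and $\mathit{NF}(T_x)$ has a refutation of length $N+3$. By (i), $\mathcal L[T_x]$ is unsatisfiable.

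We will show that, for all large $\Gamma$, there is an $x$ such that $\mathcal L[T_x]$ has no refutation of length at most $2^{K^{1/10}}$. Since $K=2^\lambda$, this proves the theorem with $n=\max(|T_x|,N+3)=\lambda^{O(1)}$.

Suppose the contrary, and fix a shortest refutation for each $x$. Since the clauses are linear, it is a path $s_0=\mathit{true},s_1,\dots,s_\ell=\mathit{false}$, in which each point is obtained from the previous one by a ground instance of a clause. Let $\mathcal P\subseteq\mathbb Z^D$ be the set of all points on all these $K^N$ paths. Then $\log|\mathcal P|=O(K^{1/10})$.

For a family $y$ of functions $y_v:[K]\to\{0,1\}$, with $v\in V$, let $J_y$ be the evident constraint that defines $\{\mathbf t\}\cup\{(v,j)\mid y_v(j)=1\}$. Let

$$T_y\ =\ J_y(X_0)\vee\neg J_y(X_1)\vee\dots\vee\neg J_y(X_k).$$

Then $J_y$ is an *LA*-solution of $\mathit{NF}(T_y)$, and $|T_y|+|J_y|\le K^2$ for large $\Gamma$. By (ii), $\mathcal L[T_y]$ has a solution of size at most $K^{2c}$. We regard it as one constraint $I_y$ on $\mathbb Z^D$, which holds at *true*, fails at *false*, and has fewer than $K^{3c}$ inequalities.

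Let $y[x]\in\{0,1\}^V$ be the assignment $v\mapsto y_v(x_v)$. A tuple of $T_x$ fails to satisfy $T_y$ iff $y[x]$ violates the corresponding pebbling condition.

*Step 2: A tree of polyhedra.* For each nonconstant inequality $t>0$ of $I_y$, take the hyperplane $t=1/2$, which contains no integer point. Let $H$ be the set of these hyperplanes.

We build a tree of depth $g$. Each node $u$ carries sets $\mathcal P_u\subseteq\mathcal P$ and $H_u\subseteq H$, and the root carries $\mathcal P$ and $H$. To obtain the children of $u$, apply (C) to $H_u$ with $r=K^{1/(10D)}$. There is one child for each polyhedron, so there are at most $\rho=O(K^{1/10})$ children. Each point of $\mathcal P_u$ goes to the first polyhedron that contains it. Each child keeps the hyperplanes of $H_u$ that meet the interior of its polyhedron.

If a hyperplane misses the interior of a polyhedron, then all integer points of that polyhedron lie strictly on one side of it. Hence, by induction, no member of $H\setminus H_u$ separates two points of $\mathcal P_u$. At a leaf, $|H_u|<K^{3c}/r^g=1$. So $I_y$ is constant on $\mathcal P_u$, and we call this truth value the *value* of the leaf.

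Halfspaces cut out only $O(|\mathcal P|^{D+1})$ different subsets of $\mathcal P$. Hence the partition of $\mathcal P_u$ among the children of $u$ can be described, to anyone who knows $\mathcal P$ and $\mathcal P_u$, with $O(\rho\log|\mathcal P|)=O(K^{1/5})$ bits.

*Step 3: A protocol.* Alice holds $x$, and hence her path. Bob holds $y$, and hence his tree. Both know $\mathcal P$. They want to find a pebbling condition violated by $y[x]$.

Alice maintains indices $t_0<t_1$ such that $I_y$ holds at $s_{t_0}$ and fails at $s_{t_1}$. Initially $t_0=0$ and $t_1=\ell$. She *visits* a node $u$ at time $t$ if $t_0<t<t_1$ and $s_t\in\mathcal P_u$. A node is *live* if she visits it at some time. While $t_1>t_0+1$, the root is live, and the players perform the following *round*.

1. They walk from the root to a leaf. At each inner node, Bob describes the partition among its children, and Alice names a uniformly random live child.
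2. Bob announces the value of the leaf.
3. If the value is true, Alice moves $t_0$ to her last visit of the leaf. Otherwise, she moves $t_1$ to her first visit of it.

In one round Alice sends $O(\lambda)$ bits and Bob sends $O(K^{1/5})$ bits. The chosen leaf *dies*, that is, it ceases to be live, and other leaves may die too. A dead node never becomes live again.

We bound the expected number of rounds. In a given round, let $\mu$ be the distribution of the chosen leaf. Two independent samples from $\mu$ have the same value with probability at least $1/2$. In that case, choosing a suitable one of them makes both die: the one with the later last visit if the value is true, and the one with the earlier first visit if it is false. By symmetry, the expected $\mu$-measure of the leaves that die in the round is at least $1/4$.

Now fix any execution. For a node $u$, and a round at whose start $u$ is live, consider the probability that a walk started at $u$ ends in a leaf that dies in that round. Let $\omega(u)$ be the sum of these probabilities over all such rounds. For a leaf, $\omega(u)\le1$.

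For an inner node $u$, order its initially live children by decreasing time of death. Whenever the $j$-th child is live at the start of a round, so are the children before it. Hence a walk from $u$ enters it with probability at most $1/j$. It follows that

$$\omega(u)\le\Big(1+\frac12+\dots+\frac1\rho\Big)\max_{u'\text{ child of }u}\omega(u').$$

So $\omega(\text{root})\le(1+\ln\rho)^g$ in every execution. Each round contributes at least $1/4$ to $\omega(\text{root})$ in conditional expectation. Therefore the expected number of rounds is at most $4(1+\ln\rho)^g=O(\lambda^g)$. The players abort after ten times this bound, which happens with probability at most $1/10$.

When $t_1=t_0+1$, Alice has a ground instance of a clause of $\mathcal L[T_x]$ that leads from a point satisfying $I_y$ to a point violating it. If the tuples in all its calls satisfied $T_y$, it would also be an instance of a clause of $\mathcal L[T_y]$. This is impossible, because $I_y$ is a solution of that set. Alice sends these $O(1)$ tuples, using $O(\lambda)$ bits, and Bob names one that fails $T_y$.

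We have obtained a protocol $\Pi$ that, on every input, either outputs a condition violated by $y[x]$ or aborts. It aborts with probability at most $1/10$. Alice sends $O(\lambda^{g+1})$ bits, and Bob sends $O(\lambda^gK^{1/5})$ bits.

*Step 4: Deciding disjointness.* Call $y_v$ *balanced* if it takes the value 1 exactly $K/2$ times. For $z\in\{0,1\}^V$, let $\nu_z$ be the uniform distribution on the pairs $(x,y)$ such that all $y_v$ are balanced and $y[x]=z$.

Let $f(z)$ be a most likely non-aborting output of $\Pi$ under $\nu_z$. It is a condition violated by $z$. By (A), for large $\Gamma$ there are an assignment $z$ that violates only one condition $C$, and disjoint sets $V_1,\dots,V_h$ with $f(z^{V_i})\ne C$.

Under $\nu_z$, the protocol never outputs a condition other than $C$. Under $\nu_{z^{V_i}}$, it outputs some condition with probability at least $0.9$, and $C$ is no more likely than $f(z^{V_i})$. So it outputs a condition other than $C$ with probability at least $0.45$.

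Let $M=\lfloor K/(2h)\rfloor$. Suppose that Alice holds $\{a_1,\dots,a_h\}$ and Bob holds $Y$, both subsets of $\{1,\dots,hM\}$. They perform the following test.

1. Using public coins, they choose $j$ uniformly from $\{0,\dots,\lceil\log h\rceil\}$. They form $E\subseteq\{1,\dots,h\}$ by including each element independently with probability $2^{-j}$.
2. For $v\in V_i$ with $i\in E$, Alice sets $x_v=a_i$. Bob sets $y_v(a)=z_v\oplus[a\in Y]$ and $y_v(a+K/2)=1-y_v(a)$, for $1\le a\le K/2$. For every other $v$, Alice sets $x_v=1$, and Bob uses the same formulas with $\emptyset$ in place of $Y$.
3. For each $v$, they take an independent, public, uniformly random permutation $\pi_v$ of $[K]$. They replace $x_v$ by $\pi_v(x_v)$, and $y_v$ by $y_v\circ\pi_v^{-1}$.
4. They run $\Pi$, and report an intersection iff it outputs a condition other than $C$.

The permutations of $[K]$ act transitively on the pairs $(x_v,y_v)$ with $y_v$ balanced and a given value of $y_v(x_v)$. Hence, given $E$, the input of $\Pi$ has distribution $\nu_{z'}$, where $z'$ is obtained from $z$ by flipping the sets $V_i$ with $i\in E$ and $a_i\in Y$.

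If the two sets are disjoint, then $z'=z$, and no intersection is ever reported.

Suppose instead that they have $w\ge1$ common elements. With probability $\Omega(1/\log h)$ we have $w\le2^j<2w$. In that case exactly one $V_i$ is flipped with probability $w2^{-j}(1-2^{-j})^{w-1}\ge1/6$. So an intersection is reported with probability $\Omega(1/\log h)$.

Thus $O(\log h)=O(\lambda)$ independent repetitions of the test decide disjointness with error below $10^{-4}$. In total, Alice sends $O(\lambda^{g+2})=o(h)$ bits, and Bob sends $O(\lambda^{g+1}K^{1/5})=o(M^{1/2})$ bits. For large $\Gamma$, this contradicts (B). □
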